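\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of the Guarantee for Robust Monitoring of Stealthy Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we revisit Tang's \emph{$(\alpha,\beta)$-Monitoring} game, in which a defender places $k$ monitors against an attacker who seeds an independent cascade and alters some of its propagation probabilities. Tang's main theorem says that a double-oracle algorithm with a greedy defender, run on exact utilities, returns a $(1-1/e)$-approximate maximin strategy. We give a short proof that invokes no outside theorem. It uses one union bound for the defender and one random rounding for the attacker. It covers termination and the whole continuum of attacks, and it gives the ratio $1-(1-1/k)^k$.
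\end{abstract}

\section{Introduction}

An infection that spreads through a network can be noticed by watching a few of its nodes. When an adversary plans the infection, the watched nodes should be drawn at random, from a distribution that does well against every plan. Tang \cite{tang} formalized this task as the $(\alpha,\beta)$-Monitoring game on the \emph{Independent Cascade} (IC) model and proposed a double-oracle algorithm, KNIGHT. The main result, Theorem~2 of \cite{tang}, is that KNIGHT secures a $1-1/e$ fraction of the best possible worst-case utility.

The argument in \cite{tang} has four layers. A case analysis over live-edge graphs shows that the utility is submodular. The theorem of Nemhauser, Wolsey and Fisher \cite{nwf} then bounds the greedy defender. A product formula for the probability of a live-edge graph discretizes the attacker. The last step is referred to a theorem of McMahan and Gordon and is not written out.

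We make two contributions.

(1) We prove the theorem directly from the rules of the game, for the same algorithm and for all thresholds, budgets and intervals (Theorem~\ref{thm:main}). The whole proof is in Sections~\ref{sec:do}--\ref{sec:all}. Like the original theorem, it treats utilities as exactly known and gives no polynomial bound on the running time.

(2) The proof uses the IC model in only one place, where it needs each edge to be tried at most once. A five-node example shows that with repeated trials the unchanged algorithm loses its guarantee. The guarantee returns, up to an additive error, if the attacker oracle is nearly optimal over all attacks and the stopping test has a tolerance. Theorem~\ref{thm:main} does not depend on this discussion.

\section{Related Work}

The shortest earlier route to the theorem that we know combines four standard pieces. The first is submodularity of outbreak detection \cite{leskovec,haghtalab,tang}. The second is the greedy theorem \cite{nwf}. The third is He and Kempe's reduction to the endpoints of the intervals \cite[Lemma~1]{he}. The fourth is the double-oracle method \cite{mcmahan} with an approximate oracle, which Tsai, Nguyen and Tambe \cite{tsai} analyzed for influence blocking. Krause, Roper and Golovin \cite{krause} obtain a comparable guarantee for a different algorithm, based on no-regret learning.

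Our proof is simpler than this route in two ways. (1) It never establishes or uses diminishing returns for pairs of nested sets. The usual argument checks that property for each outcome, averages it over outcomes and attacks, and telescopes it along an optimal set, all to reach one inequality. Here that inequality is a union bound. (2) It has no formula for the utility and no edge-by-edge optimization. Instead, every attack is simulated by a random endpoint attack, against all defenders at once.

The saving comes from removing steps, and the ideas that remain have clear precedents. Lemma~\ref{lem:do} is the classical greedy argument for maximum coverage \cite{nwf,hochbaum}, carried out on the outbreak itself and aimed at the value of the game. Lemma~\ref{lem:ao} reverses the observation that independent noise on IC probabilities can be replaced by its mean \cite[Section~1.4]{he}. The closing chain of inequalities and the termination count are the usual ones for double oracles \cite{mcmahan,tsai}.

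\section{Diffusion Model and Problem Formulation}

\subsection{Network and Diffusion Model}

Let $G=(V,E)$ be a finite directed graph with a probability $p_e$ on each edge. An \emph{outbreak} begins at step $0$ with a set of infected seeds. A node $v$ infected at step $t$ makes one trial on each edge $vw$ that leads to an uninfected node. The trial succeeds with probability $p_{vw}$, independently of the other trials, and a success infects $w$ at step $t+1$. Monitors observe this process and do not affect it.

\subsection{$(\alpha,\beta)$-Monitoring Game}

\textbf{Attacker's Strategies.} Each edge has a default probability and an interval $[l_e,r_e]\subseteq[0,1]$. An \emph{attack} chooses at most $c_1$ seeds and resets the probabilities of at most $c_2$ edges to values in their intervals. Let $\Theta$ be the set of attacks. Let $\Theta_0\subseteq\Theta$ be the finite set of \emph{endpoint attacks}, in which every reset edge receives $l_e$ or $r_e$.

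\textbf{Defender's Strategies.} Fix $1\le k\le|V|$. The defender chooses a set of monitors from $\mathcal M=\{M\subseteq V:|M|\le k\}$.

\begin{definition}[$(\alpha,\beta)$-Monitoring Game \cite{tang}]
An outbreak is \emph{small} if it never reaches $\alpha$ nodes. A node is \emph{early} if it is infected before the outbreak reaches $\beta$ nodes. A set $M$ \emph{wins} if the outbreak is small or $M$ contains an early node, and it \emph{loses} otherwise. The defender's utility $\rho(M,\theta)$ is the probability that $M$ wins under attack $\theta$.
\end{definition}

The proof of Theorem~\ref{thm:main} is the same whether the thresholds are strict or weak, and under any rule for simultaneous infections that does not depend on the monitors.

\textbf{Equilibrium.} We extend $\rho$ by expectation to mixed strategies $\mathbf x$ of the defender and $\mathbf y$ of the attacker. The benchmark is the maximin value
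\[
\OPT=\sup_{\mathbf x}\,\inf_{\theta\in\Theta}\rho(\mathbf x,\theta).
\]

\section{Double-Oracle Approach}

In this section, we recall the algorithm, prove one inequality for each oracle, and join the two.

\subsection{Algorithm}

KNIGHT (Algorithm~\ref{alg}) keeps finite pools $\overline{\mathcal M}\subseteq\mathcal M$ and $\overline\Theta\subseteq\Theta$. Its subroutine \emph{CoreLP} returns an equilibrium of the game restricted to the pools. This means mixed strategies $\mathbf x,\mathbf y$ on the pools and a number $U$ such that
\begin{equation}\label{eq:core}
\rho(M,\mathbf y)\le U\le\rho(\mathbf x,\theta)
\qquad\text{for all }M\in\overline{\mathcal M},\ \theta\in\overline\Theta .
\end{equation}
The algorithm stops when neither oracle improves on $U$. Ties are broken arbitrarily.

\begin{algorithm}[h]
\caption{KNIGHT \cite{tang}}
\label{alg}
\begin{algorithmic}[1]
\STATE Put any one monitor set in $\overline{\mathcal M}$ and any one attack in $\overline\Theta$.
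\REPEAT
\STATE $(\mathbf x,\mathbf y,U)\leftarrow\emph{CoreLP}(\overline{\mathcal M},\overline\Theta)$.
\STATE \emph{Defender oracle:} set $M_0=\emptyset$. For $i=0,\dots,k-1$, set $M_{i+1}=M_i\cup\{v\}$, where $v\notin M_i$ maximizes $\rho(M_i\cup\{v\},\mathbf y)$.
\STATE \emph{Attacker oracle:} choose $\hat\theta\in\Theta_0$ to minimize $\rho(\mathbf x,\hat\theta)$.
\STATE Add $M_k$ to $\overline{\mathcal M}$ and $\hat\theta$ to $\overline\Theta$.
\UNTIL{$\rho(M_k,\mathbf y)\le U\le\rho(\mathbf x,\hat\theta)$}
\STATE Return $(\mathbf x,\mathbf y)$.
\end{algorithmic}
\end{algorithm}

\subsection{Defender Oracle}\label{sec:do}

\begin{lemma}\label{lem:do}
In every iteration, $\rho(M_k,\mathbf y)\ge\bigl(1-(1-1/k)^k\bigr)\OPT$.
\end{lemma}

\emph{Proof:} Draw an attack from $\mathbf y$, run one outbreak, and write $f(M)=\Pr[M\text{ wins}]=\rho(M,\mathbf y)$. Let $M^*$ maximize $f$ on $\mathcal M$. No mixed strategy earns more than $f(M^*)$ against $\mathbf y$, so $\OPT\le f(M^*)$.

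If $M^*$ wins and $M_i$ loses, then some $v\in M^*\setminus M_i$ is early, and adding $v$ to $M_i$ turns the loss into a win. Adding a fixed $v$ does this with probability $f(M_i\cup\{v\})-f(M_i)$, which by the greedy choice is at most $f(M_{i+1})-f(M_i)$. A union bound over $M^*$ gives
\[
\OPT-f(M_i)\le\Pr[M^*\text{ wins},\ M_i\text{ loses}]\le k\bigl(f(M_{i+1})-f(M_i)\bigr).
\]
Thus the gaps $g_i=\OPT-f(M_i)$ satisfy $g_{i+1}\le(1-1/k)g_i$. Since $g_0\le\OPT$, we get $g_k\le(1-1/k)^k\,\OPT$. $\Box$

\subsection{Attacker Oracle}\label{sec:ao}

\begin{lemma}\label{lem:ao}
Under the IC model, in every iteration, $\rho(\mathbf x,\theta)\ge\rho(\mathbf x,\hat\theta)$ for all $\theta\in\Theta$.
\end{lemma}

\emph{Proof:} Independently for each edge that $\theta$ resets, round its probability $p_e$ at random to $l_e$ or $r_e$, keeping the mean equal to $p_e$. This gives a random attack $\theta'\in\Theta_0$. An edge is tried at most once, so the other trials made up to then reveal nothing about its rounding, and its own trial still succeeds with probability $p_e$. The outbreak therefore has the same distribution as under $\theta$, and $\rho(\mathbf x,\theta)=\mathbb E\,\rho(\mathbf x,\theta')\ge\rho(\mathbf x,\hat\theta)$. $\Box$

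\subsection{Put It All Together}\label{sec:all}

\begin{theorem}\label{thm:main}
Under the IC model with exact utilities, KNIGHT stops after finitely many iterations, and its output $\mathbf x$ satisfies
\[
\rho(\mathbf x,\theta)\ge\bigl(1-(1-1/k)^k\bigr)\OPT\ge(1-1/e)\,\OPT
\qquad\text{for every }\theta\in\Theta .
\]
\end{theorem}

\emph{Proof:} If both oracles return strategies already in the pools, then (\ref{eq:core}) gives the stopping test. So each iteration that fails the test adds a new element of the finite set $\mathcal M\cup\Theta_0$, and the algorithm stops. At that point Lemma~\ref{lem:ao}, the stopping test and Lemma~\ref{lem:do} give, in this order,
\[
\rho(\mathbf x,\theta)\ge\rho(\mathbf x,\hat\theta)\ge\rho(M_k,\mathbf y)\ge\bigl(1-(1-1/k)^k\bigr)\OPT .
\]
Finally, $(1-1/k)^k\le1/e$. $\Box$

\medskip
The same proof applies if convergence is taken to mean that neither pool grows, since the stopping test then holds.

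\paragraph{What if edges are tried repeatedly?}
In the \emph{repeated} IC model, an infected node tries its uninfected neighbors at every step. It is remarked in \cite{tang}, without proof, that the results extend to this model. Lemma~\ref{lem:do} does extend, because its proof uses nothing about how the outbreak is generated. For the unchanged algorithm, Lemma~\ref{lem:ao} and Theorem~\ref{thm:main} do not.

To see this, take a path $s\to u_1\to u_2\to u_3$ whose probabilities are fixed at $1$, and an edge $s\to w$ with default probability $1$ and interval $[0,1]$. Let $k=c_1=c_2=1$, $\alpha=5$ and $\beta=4$, where reaching a number means infecting at least that many nodes. Every outbreak not seeded at $s$ is small, so $\{s\}$ always wins and $\OPT=1$.

The set $\{w\}$ wins against every endpoint attack. Indeed, with seed $s$, the value $p_{sw}=0$ makes the outbreak small, and $p_{sw}=1$ makes $w$ one of the first three infected nodes. Started from $\{w\}$ and an endpoint attack, KNIGHT therefore has $U=1$ and returns $\{w\}$ at once. Now let the attacker seed $s$ and set $p_{sw}=p>0$. All five nodes are infected almost surely, and with probability $(1-p)^3$ the four path nodes are infected strictly before $w$. The utility of $\{w\}$ is thus at most $1-(1-p)^3$, which tends to $0$ with $p$.

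The remedy is to let the attacker oracle range over all of $\Theta$, and to stop with a tolerance, as Adam et al.\ \cite{adam} do for continuous games.

\begin{claim}
Consider any diffusion model in which monitors do not affect the outbreak, with exact utilities, and let $\varepsilon>0$. Suppose that the attacker oracle returns $\hat\theta\in\Theta$ with $\rho(\mathbf x,\hat\theta)\le\inf_{\theta\in\Theta}\rho(\mathbf x,\theta)+\varepsilon$, and that the stopping test is $\rho(M_k,\mathbf y)\le U\le\rho(\mathbf x,\hat\theta)+\varepsilon$. Then the algorithm stops, and $\rho(\mathbf x,\theta)\ge(1-1/e)\OPT-2\varepsilon$ for every $\theta\in\Theta$.
\end{claim}

\emph{Proof:} By (\ref{eq:core}), the first inequality of the test fails at most $|\mathcal M|$ times. When the second fails, (\ref{eq:core}) gives $\rho(\mathbf x,\hat\theta)<\rho(\mathbf x,\theta)-\varepsilon$ for every attack $\theta$ added earlier. The vector $(\rho(M,\hat\theta))_{M\in\mathcal M}$ then differs from each earlier such vector by more than $\varepsilon$ in some coordinate. In the cube $[0,1]^{\mathcal M}$ this can happen only finitely often, so the algorithm stops. At that point $\rho(\mathbf x,\theta)\ge\rho(\mathbf x,\hat\theta)-\varepsilon\ge\rho(M_k,\mathbf y)-2\varepsilon$ for every $\theta\in\Theta$, and Lemma~\ref{lem:do} applies. $\Box$

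\section{Conclusion}

Under the IC model with exact utilities, the guarantee for KNIGHT follows from two facts. A monitor set that wins where another loses contains a single node that makes the difference, and every attack is a mixture of endpoint attacks. The first fact bounds the greedy response, the second makes the finite attacker oracle exact, and the stopping test joins them.

\end{document}
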